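# Asymptotic Normality and Efficiency of Maximum Likelihood for Band-limited Probability Density Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops the asymptotic theory of the unpenalized maximum likelihood (ML) estimator over all band-limited (BL) probability density functions (pdfs) on the line. First, the Cramér–Rao bound is computed in closed form. For angular cut-off $B$, the bound on $n$ times the mean integrated squared error (MISE) is $B/\pi-\int f^2-J(f)$, where $J(f)>0$ is a fractional Fisher information. Second, the estimator is shown to have MISE $\mathcal O(n^{-1}\log^4n)$ uniformly over the class. The main result holds for every BL pdf, whatever its zeros and tails: the estimator is asymptotically normal and efficient at each point when its cut-off is drawn at random from any fixed interval above the true one. Under a logarithmic moment condition, the MISE also attains the bound. Finally, the estimator is compared with the best possible kernel estimator, whose asymptotic MISE for the $\mathrm{sinc}^2$ pdf is larger by a factor that can be arbitrarily close to four.

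**Keywords:** band-limited pdf | maximum likelihood | Cramér–Rao bound | asymptotic efficiency | de Branges space

**Abbreviations:** BLML, band-limited maximum likelihood; KD, kernel density; SI, supporting information.

## Significance Statement

In regular parametric models, maximum likelihood has squared error of order $1/n$, is asymptotically normal, and has the smallest possible variance. For estimates of an entire density, these properties usually fail. Here all three are proved in the infinite-dimensional model of band-limited pdfs, and the gain of likelihood over kernel smoothing is computed exactly.

---

When a pdf belongs to a regular parametric family, its ML estimate is asymptotically optimal. Over the class of all pdfs the likelihood is unbounded, and the traditional remedy is a roughness penalty [4]. Kernel methods avoid the likelihood altogether.

For BL pdfs, kernel methods are well understood. The sinc kernel attains a MISE of order $1/n$ [5, 6]. Ibragimov and Khas'minskii [7] showed that the minimax risk is asymptotically $B/(\pi n)$, which this kernel achieves, and Efromovich [8] gave adaptive estimators. The minimax constant describes the worst case. It does not determine the best accuracy attainable at a given pdf.

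Agarwal, Chen and Sarma [1] proposed to maximize the likelihood over BL pdfs, with no penalty. They studied consistency for strictly positive pdfs and observed a $1/n$ rate in simulations. They left open a proof of this rate, the formulation of a Cramér–Rao bound, and asymptotic normality and efficiency. The rate is still stated as a conjecture in [2].

The algorithms of [1, 2] take the pdf to be the square of a *real* BL function, which most BL pdfs are not. This is pointed out in [3], where the maximization over the full class is carried out with complex square roots and written as a convex problem. The maximizer over the full class is the estimator studied here.

The closest theoretical work appears to be that of Han, Martínez León and Qian [9]. They compare the ML estimator of a Gaussian or Poisson mixture with local perturbations of itself, and obtain local Hellinger rates that are parametric up to logarithms, without tail conditions. Local comparisons are also used below. The additional idea is to compare estimates at *different cut-offs*, which removes the logarithms and identifies the limit law.

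## The BLML Estimator

Let $\mathbb U(B)$ be the set of pdfs whose Fourier transform vanishes outside $[-B,B]$. In the notation of [1], $B=2\pi f_c$. Given independent samples $x_1,\dots,x_n$ from $f$, a BLML estimator is any choice

$$\hat f_B\in\arg\max_{h\in\mathbb U(B)}\ \prod_{i=1}^n h(x_i)$$

that is jointly measurable in $B$ and the data.

For a BL pdf $w$, let $G$ be its minimum-phase square root, that is, the outer function of the upper half-plane with $|G|^2=w$ on $\mathbb R$. Define

$$K_{w,B}(x,y)=\frac{\operatorname{Im}\big[e^{iB(y-x)}G(x)\overline{G(y)}\big]}{\pi(y-x)}.\tag{1}$$

This is a de Branges kernel [10]: a sinc kernel whose amplitude and phase are adapted to $w$. It gives the counterpart, for the full class, of the sinc expansion in [1].

**Theorem 1.** *A maximizer $\hat f=\hat f_B$ exists, and every maximizer satisfies*

$$\hat f(x)=\frac1n\sum_{i=1}^n\frac{K_{\hat f,B}(x,x_i)}{\hat f(x_i)}.$$

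*Proof:* See SI.

### The Cramér–Rao Bound

For $f\in\mathbb U(B)$, put

$$\psi_{x,B}(y)=\frac{K_{f,B}(x,y)}{f(y)}-f(x),\qquad \sigma_B^2(x)=K_{f,B}(x,x)-f(x)^2,$$

$$J(f)=\frac1{4\pi^2}\iint\frac{(f(x)-f(y))(\log f(x)-\log f(y))}{(x-y)^2}\,dx\,dy.$$

The functional $J$ is a fractional analogue of the Fisher information $\int f'(\log f)'$.

**Theorem 2.** *Let $f\in\mathbb U(B)$. The efficient influence function for $f(x)$ in the model $\mathbb U(B)$ is $\psi_{x,B}$, and its variance is $\sigma_B^2(x)$. Moreover $0<J(f)<\infty$ and*

$$V_B(f):=\int\sigma_B^2(x)\,dx=\frac B\pi-\int f^2-J(f).\tag{2}$$

*Every sequence of estimators $T_n$ satisfies*

$$\lim_{r\to\infty}\liminf_{n\to\infty}\ \sup_{g\in\mathbb U(B):\ \|\sqrt g-\sqrt f\|_2\le r/\sqrt n}\ nE_g\|T_n-g\|_2^2\ \ge\ V_B(f).$$

*The same holds for the loss $(T_n(x)-g(x))^2$, with bound $\sigma_B^2(x)$.*

*Proof:* See SI.

### Convergence Rate at Every Cut-off

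**Theorem 3.** *There is an absolute constant $C$ such that, for all $B>0$ and $n\ge2$,*

$$\sup_{f\in\mathbb U(B)}E\|\hat f_B-f\|_2^2\le \frac{CB\log^4n}{n}.$$

*Proof:* See SI.

### Asymptotic Normality and Efficiency

The following is the main result. Let $Z_{n,B}(x)=n^{-1/2}\sum_i\psi_{x,B}(x_i)$.

**Theorem 4.** *Let $f$ be any pdf in $\mathbb U(b)$, and let $b<B_1<B_2$. Let $\bar E$ denote expectation over the data and over an independent cut-off $B$, uniform on $[B_1,B_2]$.*

*(i) For every $x\in\mathbb R$,*

$$\bar E\Big(\sqrt n\,\big(\hat f_B(x)-f(x)\big)-Z_{n,B}(x)\Big)^2\to0.$$

*(ii) If $\int f(x)\log^4(2+|x|)\,dx<\infty$, then $\bar E\|\sqrt n(\hat f_B-f)-Z_{n,B}\|_2^2\to0$, and*

$$\int_{B_1}^{B_2}\Big|\,nE\|\hat f_B-f\|_2^2-V_B(f)\Big|\,dB\to0.\tag{3}$$

*Proof:* See SI.

By Markov's inequality, these expansions hold uniformly over all deterministic cut-offs in $[B_1,B_2]$ outside a set whose measure tends to zero.

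By the central limit theorem, $Z_{n,B}$ converges in law, both at finitely many points and in $L^2$, to the centered Gaussian process with covariance

$$K_{f,B}(x,y)-f(x)f(y).$$

This is the efficient limit of Theorem 2. In particular, $\sqrt n(\hat f_B(x)-f(x))/\sigma_B(x)$ is asymptotically standard normal wherever $f(x)>0$. The denominator is positive, since (1) gives $\sigma_B^2(x)=\sigma_b^2(x)+(B-b)f(x)/\pi$.

The obstacle in the proof is that the kernel (1) has long range. Poorly estimated tails at each of about $\log n$ dyadic distances could each shift the estimate by $n^{-1/2}$. The proof has three steps.

1. Multiplication by a window of length $R$ widens a spectrum by only $1/R$. Hence $\hat f_{B-1/R}$ is a legitimate local competitor for $\hat f_B$, and the resulting inequalities telescope in $B$.
2. On average over $B$, each dyadic distance then costs only $\mathcal O(1)$ in local log-likelihood, for a total of $\mathcal O(\log n)$ (Lemma 6).
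3. This cost is negligible in a window of length $M\log n$ with $M$ large. On such a window the estimator can be linearized, because $\int|\log f(y)|(1+y^2)^{-1}dy$ is finite for every BL pdf (Lemma 7).

Using monotonicity in a parameter to obtain estimates at most of its values is in the spirit of Struwe's monotonicity trick [13].

## Results

### BLML versus KD Estimation

Let $F$ be the Fourier transform of $f\in\mathbb U(b)$. Watson and Leadbetter [5] showed that the smallest MISE over all nonrandom square-integrable kernels, even those chosen with knowledge of $f$ and $n$, is

$$\frac1{2\pi}\int\frac{|F|^2(1-|F|^2)}{1+(n-1)|F|^2}\,d\xi.$$

If $F\ne0$ almost everywhere on $[-b,b]$, then $n$ times this quantity tends to $b/\pi-\int f^2$. Comparison with (2) and (3) gives the following.

**Corollary.** *Suppose that $F\neq0$ almost everywhere on $[-b,b]$, that the moment condition of Theorem 4(ii) holds, and that $b<B_1<B_2\le b+\pi J(f)$. Then the BLML estimator with cut-off uniform on $[B_1,B_2]$ has a strictly smaller limit of $n\cdot\mathrm{MISE}$ than the best KD estimator.*

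This is consistent with [7], since $\int f^2$ and $J(f)$ both tend to zero as a pdf is stretched.

### The $\mathrm{sinc}^2$ Pdf

The first test pdf in [1] is $f(x)=0.4\,\mathrm{sinc}^2(0.4x)$, for which $b=0.8\pi$. It has infinitely many zeros and no mean, and Theorem 4(ii) applies to it.

Here $G$ is proportional to $(e^{ibx}-1)/x$, so $K_{f,B}(x,x)=(B-b/2)f(x)/\pi$ and $J(f)=b/(2\pi)$. Also $\int f^2=b/(3\pi)$. Therefore

$$V_B(f)=2f_c-\tfrac23,$$

whereas the constant of the best KD estimator is $8/15$. The BLML constant is smaller for $0.4<f_c<0.6$, and it tends to $2/15$ as $f_c\downarrow0.4$.

## Discussion

The results above give the Cramér–Rao bound requested in [1]. They also establish the $1/n$ rate, asymptotic normality and efficiency of the ML estimator over all BL pdfs, at all but a vanishing fraction of cut-offs.

### Choosing a Cut-off Frequency

The interval $[B_1,B_2]$ may be arbitrarily short. By (2), overstating the true cut-off adds exactly $(B-b)/\pi$ to the constant. If a nonrandomized procedure is preferred, $\hat f_B$ can be averaged over $B\in[B_1,B_2]$. The average is a BL pdf, and under the conditions of Theorem 4(ii), Jensen's inequality bounds its MISE by $(V_{(B_1+B_2)/2}(f)+o(1))/n$.

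### What Remains Open

The exceptional cut-offs in Theorem 4 may depend on $n$ and $f$. For one prescribed cut-off, including $B=b$, only the rate of Theorem 3 is proved. It is not determined whether the moment condition in Theorem 4(ii) is necessary. No claim is made about the real-root algorithms of [1]. Joint pdfs would require a substitute for the spectral factorization behind (1).

## Supporting Information

### Preliminaries

Throughout, $f\in\mathbb U(b)$ is the true pdf, $P$ is its law, $P_n$ is the empirical measure, $L=\log n$, and $n$ is large. Cut-offs stay in a fixed compact subinterval of $(0,\infty)$. The constants $c$, $C$ and those implied by $\lesssim$ depend only on that interval and, in the proof of Theorem 4, on $b,B_1,B_2$.

Let $\mathbb L(B)$ be the space of real integrable functions with spectrum in $[-B,B]$, and $\mathbb L_+(B)$ its nonnegative members. Write

$$h^*(x)=\int|h(y)|(1+|x-y|)^{-4}dy.$$

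The following standard facts are used; see [16] for (P1) and (P2).

**(P1)** A function $h$ in $L^1$ or $L^2$ has spectrum in $[-B,B]$ exactly when it is entire of exponential type at most $B$. Then $h=h*\chi$ for a fixed $\chi$ with smooth, compactly supported Fourier transform. Hence $|h(z)|\lesssim h^*(x)$ for complex $z$ with $|z-x|\le2$, and $\sum_j\sup_{[j,j+1]}|h|\lesssim\|h\|_1$. Also $|h(z)|\le e^{B|\operatorname{Im}z|}\|h\|_\infty$, so $L^1$-bounded subsets of $\mathbb L(B)$ are normal families.

**(P2)** If in addition $\|h\|_\infty\lesssim1$, then on an interval of length $\ell$ the function $h$ is within $n^{-5}$ of a polynomial of degree $\lesssim\ell+L$. This follows from Taylor's formula and Bernstein's inequality $\|h^{(k)}\|_\infty\le B^k\|h\|_\infty$.

**(P3)** The function

$$\Omega(s)=\frac{6(s-\sin s)}{s^3}=3\int_0^1(1-t)^2\cos(st)\,dt$$

has spectrum in $[-1,1]$, with $\Omega(0)=1$ and $\Omega(s)\asymp(1+s^2)^{-1}$. It decreases in $|s|$, because $3\sin s\le s(2+\cos s)$ for $s\ge0$. For a given center $x$, define the window $\omega_R(y)=\Omega((y-x)/R)$.

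**(P4)** Let $H^p$ denote the Hardy spaces of the upper half-plane. The quotient of an $H^1$ function by an outer function lies in $H^2$ if its boundary values lie in $L^2$ (Smirnov's theorem [17]).

**(P5)** With probability at least $1-n^{-10}$, every interval $I\subset\mathbb R$ satisfies

$$|P_n(I)-P(I)|\lesssim\sqrt{P_n(I)L/n}+L/n.$$

This follows from the Vapnik–Chervonenkis relative deviation bounds [15, Theorem 5.1].

### The Reproducing Kernel

The two lemmas in this section are classical in substance [10, 16]. Proofs are included for the uniform bounds.

**Lemma 1.** *For $w\in\mathbb U(B)$ and $x\in\mathbb R$,*

$$\int\frac{\log^-w(y)}{1+(y-x)^2}\,dy\lesssim1+\log^-w(x).$$

*In particular the integral is finite, so the outer function $G$ exists.*

*Proof:* Choose $C\ge1$ with $w\le C$. For non-real $z$, $\log|w(z)/C|$ is at most $B|\operatorname{Im}z|$ plus the Poisson integral of the nonpositive function $\log(w/C)$. Average over $|z-x|=1$. Subharmonicity gives

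$$\log\frac{w(x)}C\le B-c\int\frac{\log(C/w(y))}{1+(y-x)^2}\,dy.\qquad\square$$

For $0\ne w\in\mathbb L_+(2B)$, define $K_{w,B}$ by (1) and put

$$\mathbb H(w,B)=\Big\{h\in\mathbb L(B):\ \|h\|_w^2=\int h^2/w<\infty\Big\}.$$

This is a Hilbert space, since $\|h\|_1^2\le\|h\|_w^2\int w$.

**Lemma 2.** *$K=K_{w,B}$ is the reproducing kernel of $\mathbb H(w,B)$, and*

$$|K(x,y)|\lesssim\frac{\sqrt{w^*(x)\,w(y)}}{1+|x-y|}.\tag{SI1}$$

*Consequently $K(x,x)=\max\{h(x)^2:\|h\|_w\le1\}\lesssim w^*(x)$.*

*Proof:* By (P4), $e^{2iBy}\bar G=e^{2iBy}w/G$ lies in $H^2$. So $G$ has spectrum in $[0,2B]$, and $\Phi(z)=e^{-iBz}G(z)$ has spectrum in $[-B,B]$. Put $\Phi^\#(z)=\overline{\Phi(\bar z)}$. The function

$$K(z,y)=\frac{\Phi(z)\overline{\Phi(y)}-\Phi^\#(z)\Phi(y)}{2\pi i(y-z)}$$

is entire in $z$ and agrees with (1) for real $z$.

By (P1) and Cauchy–Schwarz, $|\Phi|+|\Phi^\#|\lesssim\sqrt{w^*(x)}$ on the disc $|z-x|\le2$. Hence, for $|z-x|\le1/2$, $|K(z,y)|$ obeys the bound in (SI1). This is immediate if $|y-x|\ge1$, and otherwise it follows from the maximum principle on that disc. In particular $K(x,\cdot)\in\mathbb H(w,B)$.

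If $h\in\mathbb H(w,B)$, then $h/\Phi\in H^2$ by (P4), and $h/\bar\Phi$ is its complex conjugate. Thus, for $\operatorname{Im}z>0$,

$$\frac1{2\pi i}\int\frac{h(y)\,dy}{\Phi(y)(y-z)}=\frac{h(z)}{\Phi(z)},\qquad\int\frac{h(y)\,dy}{\overline{\Phi(y)}(y-z)}=0.$$

Together these give $h(z)=\int K(z,y)h(y)/w(y)\,dy$. Let $z\to x$, using dominated convergence. $\square$

### Proof of Theorem 1

By (P1) and Fatou's lemma, a subsequence of any maximizing sequence converges locally uniformly to some $\hat f\in\mathbb L_+(B)$ with $\int\hat f\le1$. The integral equals 1, since otherwise rescaling would increase the likelihood. So a maximizer exists, and it is positive at the data.

For any maximizer, differentiating the log-likelihood along the segment from $\hat f$ to $h/\int h$ gives

$$P_n(h/\hat f)\le\int h\qquad\text{for all }h\in\mathbb L_+(B).\tag{SI2}$$

**Lemma 3.** *There is a measure $\nu\ge P_n/\hat f$ such that $\hat f\nu=P_n$, $\nu(I)\lesssim1$ for all unit intervals $I$, and $\int h\,d\nu=\int h\,dy$ for all $h\in\mathbb L(B)$.*

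*Proof:* Let $\mathcal W\supset\mathbb L(B)$ be the space of continuous $u$ with $\|u\|=\sum_j\sup_{[j,j+1]}|u|<\infty$. For such $u$, the function

$$h_u=C\sum_j\Big(\sup_{[j,j+1]}|u|\Big)\,\Omega(B(\cdot-j))\in\mathbb L_+(B)$$

dominates $|u|$, and $\int h_u\lesssim\|u\|$.

By (SI2), $T(h)=\int h-P_n(h/\hat f)$ is a positive functional on $\mathbb L(B)$. By M. Riesz's theorem [18], a positive linear functional on a dominating subspace has a positive linear extension. So $T$ extends to $\mathcal W$, and $|T(u)|\le T(h_u)\le\int h_u\lesssim\|u\|$.

Compactly supported functions are dense in $\mathcal W$, so $T$ is integration against a measure $\tau\ge0$. Since $T(\hat f)=0$, we have $\hat f\tau=0$. Take $\nu=P_n/\hat f+\tau$. Testing against translates of $\Omega(B\,\cdot)$ bounds $\nu(I)$. $\square$

Since $\hat f\in\mathbb H(\hat f,B)$, Lemmas 2 and 3 give

$$\hat f(x)=\int K_{\hat f,B}(x,y)\,dy=\int K_{\hat f,B}(x,y)\,d\nu(y).$$

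By (SI1), the last integrand vanishes wherever $\hat f$ does. Elsewhere $\nu=P_n/\hat f$. This proves Theorem 1. $\square$

### Proof of Theorem 2

Write $K=K_{f,B}$ and $\mathbb H=\mathbb H(f,B)$, and let $G$ be the outer root of $f$. As in Lemma 2, $G$ has spectrum in $[0,B]$. Let $v$ range over the complex $L^2$ functions with spectrum in $[0,B]$.

*The functions $2\operatorname{Re}(v\bar G)$ are dense in $\mathbb H$.* Suppose $h\in\mathbb H$ is orthogonal to all of them. Using both $v$ and $iv$ gives $\int(h/G)v=0$, so the Fourier transform of $h/G$ vanishes on $[-B,0]$. It also vanishes on $(-\infty,-B)$, because $e^{iBy}h/G\in H^2$. Hence $h/G\in H^2$, and $h=G\cdot(h/G)\in H^1$. A real function in $H^1$ is zero.

*The tangent space.* Suppose $h=2\operatorname{Re}(v\bar G)$ has integral zero. Then

$$f_s=\frac{|G+sv|^2}{1+s^2\|v\|_2^2}\in\mathbb U(B).$$

Since $\big||G+sv|-|G|\big|\le|sv|$ and $G\neq0$ almost everywhere, dominated convergence shows that this path is differentiable in quadratic mean, with score $h/f$. Also $(f_s-f)/s\to h$ uniformly and in $L^2$.

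The choice $v=G/2$ produces $f$ itself. So, by the density just proved, these scores form a dense linear subspace of $\{h/f:h\in\mathbb H,\ \int h=0\}$. Conversely, the score of any differentiable path in $\mathbb U(B)$ has this form, because $\mathbb L(B)$ is closed in $L^1$.

The function $\psi_{x,B}$ lies in this space and satisfies $P(\psi_{x,B}\,h/f)=h(x)$. It is therefore the efficient influence function. The reproducing property gives

$$P(\psi_{x,B}\psi_{y,B})=K(x,y)-f(x)f(y).$$

*The lower bounds.* The local asymptotic minimax theorem [12, Theorem 25.21] applies to a differentiable parameter in $\mathbb R^k$ with a linear tangent set. It bounds $n$ times the local minimax quadratic risk from below, in the limit, by the trace of the efficient covariance. Apply it to $f(x)$. Apply it also to the first $k$ coefficients of $f$ in an orthonormal basis of $L^2$, and let $k\to\infty$. By Parseval's identity, the traces increase to $\int\sigma_B^2$.

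*The constant.* From (1), $\pi K(x,x)=Bf(x)-\operatorname{Im}(G'\bar G)(x)$. By Plancherel's theorem,

$$\int\operatorname{Im}(G'\bar G)=\frac1{2\pi}\int_0^\infty\xi\,|\widehat G(\xi)|^2d\xi=2\iint_{\operatorname{Im}z>0}|G'|^2\,dA.$$

Carleson's formula [11] for an outer function with $|G|^2=f$ states that

$$\iint_{\operatorname{Im}z>0}|G'|^2\,dA=\frac1{8\pi}\iint\frac{(f(x)-f(y))(\log f(x)-\log f(y))}{(x-y)^2}\,dx\,dy.$$

It is usually stated on the disc, and both sides are Möbius invariant. Hence $J(f)$ is finite and $\int K(x,x)\,dx=B/\pi-J(f)$. Finally, $J(f)>0$ because $f$ is not constant. $\square$

### An Identity for the Error

From now on $B\ge b$. Write $\delta=\hat f-f$ and $\rho=\nu-dy$. By Lemma 3, $\rho$ annihilates $\mathbb L(B)$.

**Lemma 4.** *Fix $x$ and $R\ge2/B$, and put $\eta=1/R$ and $\omega=\omega_R$. Let $w\in\mathbb L_+(B)$ satisfy $\inf_y(1+y^2)w(y)>0$. Define*

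$$K^\pm=K_{w,B\pm\eta}(x,\cdot),\qquad\theta=\frac{\omega K^+}{w},\qquad e=\omega(K^+-K^-),\qquad a=\sqrt{w^*(x)}.$$

*Then*

$$\delta(x)-(P_n-P)\theta=\int\theta\,(w-\hat f)\,d\rho-\int e\,d\rho,\tag{SI3}$$

$$|\theta(y)|\lesssim\frac{a\,\omega(y)}{\sqrt{w(y)}\,(1+|y-x|)},\qquad|e|\lesssim\frac aR\,\omega\sqrt w.\tag{SI4}$$

*Proof:* The first bound follows from (SI1), and it shows that $\theta$ is bounded. The second follows from (1) and $|\sin\eta(y-x)|\le\eta|y-x|$.

Since $\omega\delta\in\mathbb H(w,B+\eta)$ and $\omega(x)=1$, Lemma 2 gives $\delta(x)=\int\theta\delta\,dy$. Since $\hat f\rho=P_n-P-\delta\,dy$, the left side of (SI3) equals $-\int\theta\hat f\,d\rho$. Finally, $\theta w=e+\omega K^-$, and $\rho$ annihilates $\omega K^-\in\mathbb L(B)$. $\square$

### Proof of Theorem 3

It will be shown that, on the event (P5),

$$\delta(x)^2\lesssim\frac{L^4}n\,(f+\hat f)^*(x)\qquad\text{for all }x.\tag{SI5}$$

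Since $\|\delta\|_2\lesssim1$ always, integration then proves the theorem for $B=1$. Rescaling gives the general case.

Apply Lemma 4 with $R=n$ and $w=\hat f+\omega/n$. Then $a^2\asymp\hat f^*(x)+1/n$, $\int w\lesssim1$, and $|\theta|\lesssim a\sqrt n/(1+|y-x|)$. Because $\nu$ has bounded mass on unit intervals,

$$\Big|\int\theta(w-\hat f)\,d\rho\Big|\lesssim\frac a{\sqrt n}\int\frac{\omega\,d(\nu+dy)}{1+|y-x|}\lesssim\frac{aL}{\sqrt n}.$$

By Cauchy–Schwarz and $\int w\,d\nu=\int w$, also $|\int e\,d\rho|\lesssim a/\sqrt n$.

It remains to bound $(P_n-P)\theta$, where $\theta$ depends on the data. Cover $[x-n,x+n]$ by $[x-1,x+1]$ and the intervals $\{\ell<\pm(y-x)\le2\ell\}$ for dyadic $1\le\ell\le n$. Outside these intervals, $|\theta|\lesssim a/\sqrt n$.

Let $I$ be one of the intervals, of length $\asymp\ell$. On $I$ we have $w\gtrsim1/n$. Applying (P2) to $\omega K^+$ and to $w$ shows that $\theta$ is within $Cn^{-3}$ on $I$ of a rational function $r$ of degree $d\lesssim\ell+L$. By (SI4) and $P_n/w\le\nu$,

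$$\sup_I|r|\lesssim\frac{a\sqrt n}\ell,\qquad P_n(r^2\mathbf 1_I)\lesssim\frac{a^2}\ell.$$

Each set $I\cap\{\pm r>t\}$ is a union of at most $d+1$ intervals. Apply (P5) to these intervals, sum using Cauchy–Schwarz, and integrate over $t$. This gives

$$|(P_n-P)(r\mathbf 1_I)|\lesssim\sqrt{\frac{dL}n}\int_0^{\sup_I|r|}\sqrt{P_n(I\cap\{|r|>t\})}\,dt+\frac{dL}n\sup_I|r|.$$

Split the integral at $t=a/\sqrt\ell$, and use Cauchy–Schwarz with weights $t$ and $1/t$ on the upper part. The integral is then $\lesssim a\sqrt{L/\ell}$, and the right side is $\lesssim aL(1+L/\ell)/\sqrt n$.

Summing over $I$ and using (SI3) gives $\delta(x)^2\lesssim(L^4/n)(\hat f^*(x)+1/n)$. If $\hat f^*(x)\ge1/n$, this is (SI5). Otherwise $|\delta(x)|\lesssim L^2/n$, and multiplying by $|\delta(x)|\lesssim(f+\hat f)^*(x)$ again gives (SI5). $\square$

### Local Likelihood Ratios

Put $B_3=B_2+1$. For a bounded weight $\vartheta\ge0$, define

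$$\Lambda_\vartheta(h)=\sum_i\vartheta(x_i)\log\frac{h(x_i)}{f(x_i)}-n\int\vartheta\,(h-f),\qquad S_\vartheta=\sup_{h\in\mathbb U(B_3)}\Lambda_\vartheta(h)\ge0.$$

The next bound must not lose a logarithmic factor. Its proof borrows the volume argument used for universal portfolios [14].

**Lemma 5.** *If $R\ge L$ and $\vartheta$ is nonrandom with $0\le\vartheta\le\omega_R$, then $Ee^{c(S_\vartheta-CR)}\le2$. In particular $ES_\vartheta\lesssim R$, and $S_\vartheta\lesssim R$ with probability at least $1-n^{-10}$.*

*Proof:* Partition $\mathbb R$ into intervals $I_j$ of length $R$, numbered outward from $x$. Then $\vartheta=\sum_j\alpha_j\vartheta_j$ with $0\le\vartheta_j\le\mathbf 1_{I_j}$ and $\alpha_j\asymp(1+j^2)^{-1}$, and $S_\vartheta\le\sum_j\alpha_jS_{\vartheta_j}$. By convexity of the exponential, it suffices to treat $0\le\vartheta\le\mathbf 1_I$ with $|I|=R$ and $\int\vartheta>0$.

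By (P2), for each $h\in\mathbb U(B_3)$ there is a polynomial $p$ of degree at most $d\lesssim R$ with $h\le p\le h+2n^{-5}$ on $I$. Let $\mathcal C$ consist of the functions $(p+f)/2$ on $I$, where $\deg p\le d$ and $p\ge0$ on $I$. Since $\Lambda=\Lambda_\vartheta$ is concave and $\Lambda(f)=0$,

$$S_\vartheta\le2\sup_{\mathcal C}\Lambda+2R.$$

For $g\in\mathcal C$, put $H(g)=n\int\vartheta(\sqrt g-\sqrt f)^2$. The inequalities $t^\vartheta\le1+\vartheta(t-1)$ and $g\ge f/2$ give

$$Ee^{\Lambda(g)/2}\le e^{-H(g)/2},\qquad Ee^{-\Lambda(g)}\le\exp\Big(n\int\vartheta\,\frac{(g-f)^2}g\Big)\le e^{6H(g)}.$$

The set $\mathcal C_\beta=\{g\in\mathcal C:H(g)\le\beta\}$ is compact and convex, of dimension at most $d+1$. If it is nonempty, let $\Pi$ be the uniform probability measure on it. By the Markov and Jensen inequalities, outside an event of probability $2e^{-s}$,

$$\log\int e^{(\Lambda+H)/2}d\Pi\le s,\qquad\int\Lambda\,d\Pi\ge-6\beta-s.\tag{SI6}$$

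For $g_0,g\in\mathcal C_\beta$, let $g_\lambda=(1-\lambda)g_0+\lambda g$. By convexity, $n\int\vartheta(\sqrt{g_\lambda}-\sqrt{g_0})^2\le4\lambda\beta$. Therefore

$$H(g_\lambda)\ge\tfrac12H(g_0)-4\lambda\beta,\qquad\Lambda(g_\lambda)\ge(1-\lambda)\Lambda(g_0)+\lambda\Lambda(g).$$

The map $g\mapsto g_\lambda$ sends $\mathcal C_\beta$ into itself with Jacobian at least $\lambda^{d+1}$. Restrict the first integral in (SI6) to its image and apply Jensen's inequality. This gives, for all $g_0\in\mathcal C_\beta$,

$$(1-\lambda)\Lambda(g_0)\le2(d+1)\log(1/\lambda)+3s+10\lambda\beta-\tfrac12H(g_0).$$

Take $\lambda=1/80$ and $s=u+\beta/24$, for $\beta=1,2,4,\dots$. For each $g_0$, use the least such $\beta$ with $H(g_0)\le\beta$. The right side is then at most $2(d+1)\log80+3u+1/4$. The total exceptional probability is $\lesssim e^{-u}$ for every $u\ge0$, which proves the lemma. $\square$

### Averaging over the Cut-off

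Fix $x$ and $L\le R\le n$. Put $\eta=1/R$, $\omega=\omega_R$ and $B'=B+2\eta$. For large $n$, $\eta\le\min(B_1-b,1/2)$. Define

$$m_\vartheta(B)=n\Big(P_n\vartheta-\int\vartheta\hat f_B\Big),\qquad N(B)=|m_\omega(B)|,$$

$$\Delta(B)=nP_n\bigg[\omega\,\Big(\frac{\hat f_B-\hat f_{B'}}{\hat f_B+\hat f_{B'}}\Big)^2\bigg].$$

Thus $N$ measures the mismatch between fitted and observed mass in the window, and $\Delta$ measures the sensitivity of the fit to the cut-off.

**Lemma 6.** *Uniformly in $x$ and $R$,*

$$E\int_{B_1}^{B_3}N(B)\,dB\lesssim L,\qquad E\int_{B_1}^{B_2}\Delta(B)\,dB\lesssim L.$$

*Proof:* Let $0\le\vartheta\le1$ have spectrum in $[-\kappa,\kappa]$, where $0<\kappa\le\eta$. Let $h\in\mathbb U(B-\kappa)$ be positive at the data, and put $r=h/\hat f_B$. Since $\vartheta h\in\mathbb L_+(B)$, (SI2) gives $P_n(\vartheta r)\le\int\vartheta h$. Equivalently,

$$m_\vartheta(B)+nP_n\big[\vartheta\,(r-1-\log r)\big]\le\Lambda_\vartheta(\hat f_B)-\Lambda_\vartheta(h).\tag{SI7}$$

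The second term on the left is nonnegative.

Fix $s\in[0,\kappa)$. List in increasing order those points $B_1+s+j\kappa\in[B_1,B_3]$ at which $m_\vartheta>0$. Apply (SI7) at the first point with $h=f$, and at each later point with $h$ equal to the estimate at the preceding listed point. The right sides telescope to at most $S_\vartheta$.

The sum of the $m_\vartheta$ is also $\lesssim n$. Indeed, its first term is at most $n$. By Lemma 3 and (P1), the remaining terms total at most

$$\Lambda_\vartheta(\hat f_{\rm last})-\Lambda_\vartheta(\hat f_{\rm first})\le nP_n(\hat f_{\rm last}/\hat f_{\rm first})+n\lesssim n.$$

Integrating over $s$ gives

$$\int_{B_1}^{B_3}m_\vartheta(B)^+\,dB\le\kappa\min(S_\vartheta,Cn).\tag{SI8}$$

With Lemma 5, this yields $E\int m_\omega^+\lesssim1$.

For the negative part, note that $m_1=0$, so $-m_\omega=m_{1-\omega}$. Let $R_j=2^jR$, and let $j_0\lesssim L$ be the first index with $R_{j_0}\ge n$. Then

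$$1-\omega=\sum_{j<j_0}(\omega_{R_{j+1}}-\omega_{R_j})+(1-\omega_{R_{j_0}}).$$

By (P3), the $j$th summand lies between $0$ and $\omega_{R_{j+1}}$ and has spectrum in $[-1/R_j,1/R_j]$. By (SI8) and Lemma 5, it contributes $\lesssim R_{j+1}/R_j=2$ to $E\int m_\omega^-$. The last term contributes $\lesssim n/R_{j_0}\le1$. This proves the first claim.

For the second claim, apply (SI7) at the cut-off $B'$ with $h=\hat f_B$. Since $r-1-\log r\gtrsim(r-1)^2/(r+1)^2$,

$$\Delta(B)\lesssim\Lambda_\omega(\hat f_{B'})-\Lambda_\omega(\hat f_B)+N(B').$$

On integration over $[B_1,B_2]$, the difference leaves only two boundary integrals of length $2\eta$. By (SI7) with $h=f$, we have $-N(B)\le\Lambda_\omega(\hat f_B)\le S_\omega$. Hence

$$\int_{B_1}^{B_2}\Delta\lesssim\eta S_\omega+\int_{B_1}^{B_3}N,$$

and taking expectations completes the proof. $\square$

### Linearization of the BLML Estimator

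Fix $M\ge1$ and take $R=ML$. No implied constant below depends on $M$ or $x$. Define the nonrandom quantities

$$A=\{f<n^{-1/5}\},\qquad q(y)=\Omega(b(y-x)),\qquad\zeta=\frac1M+R\int_Aq\,dy,$$

$$\gamma_j=\frac{2^jR^2}{n\zeta}\quad(j\ge0),\qquad a_x^2=f^*(x)+n^{-2/5}.$$

Let $\theta_j$ be the function $\theta$ of Lemma 4 for $w=f+\gamma_jq$, and put $Y_j=\sqrt n(P_n-P)\theta_j$. Given $B$, the function $\theta_j$ is nonrandom. Call $j$ *admissible* if $\gamma_j\le n^{-2/5}$. Since $\zeta\lesssim R$, there are $\mathcal O(L)$ admissible indices. For these, (SI4) gives

$$|\theta_j|\le C_1a_x\,\omega/\sqrt{\gamma_j}.\tag{SI9}$$

Finally, define the random quantities

$$k=1+\frac{N(B)+N(B')}R,\qquad\hat\jmath=\lfloor\log_2k\rfloor.$$

**Lemma 7.** *Let $n\ge n_0(M,b,B_1,B_2)$. For each $x$ and each $B\in[B_1,B_2]$, with probability at least $1-n^{-9}$, the index $\hat\jmath$ is admissible and*

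$$\big(\sqrt n\,\delta(x)-Y_{\hat\jmath}\big)^2\lesssim a_x^2\Big(\frac{\Delta(B)}R+k\zeta\Big).$$

*Proof:* Put $u_j=\sqrt{\gamma_j}\,\theta_j/(C_1a_x)$, so that $|u_j|\le\omega$. By Hoeffding's inequality and Lemma 5, the following hold together with probability at least $1-n^{-9}$:

- the event (P5) occurs;
- $|(P_n-P)\omega|\lesssim\sqrt{L/n}$ and $|(P_n-P)(q\mathbf 1_{A^c}/f)|\le n^{-1/4}$;
- $S_\vartheta\lesssim R$ for $\vartheta=\omega$, and for $\vartheta=(\omega\pm u_j)/2$ with $j$ admissible.

Work on this event. Primes refer to the cut-off $B'$.

*Step 1: Preliminary bounds.* By (SI5), $\|\delta\|_\infty$ and $\|\delta'\|_\infty$ are $\lesssim L^2/\sqrt n$. Hence $k\lesssim L^2\sqrt n$ and $\gamma_{\hat\jmath}\le kMR^2/n\le n^{-2/5}$. So $\hat\jmath$ is admissible.

Write $\gamma=\gamma_{\hat\jmath}$, $\theta=\theta_{\hat\jmath}$, $\varepsilon=\gamma q$ and $w=f+\varepsilon$. The choice of $\hat\jmath$ gives

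$$\frac{kR}{n\sqrt\gamma}\asymp\frac{\sqrt\gamma\,\zeta}R\asymp\sqrt{\frac{k\zeta}n}.\tag{SI10}$$

Outside $A$, we have $\varepsilon\le n^{-1/5}f$, and both $\hat f/f$ and $\hat f'/f$ are within $n^{-1/4}$ of 1. Therefore

$$\int_{A^c}q\,d\nu=P_n(q\mathbf 1_{A^c}/\hat f)=\int_{A^c}q\,dy+\mathcal O(n^{-1/4}).$$

Also $\int q\,d\nu=\int q\,dy$, and both statements hold for $\nu'$. Subtracting gives

$$\int_Aq\,d(\nu+\nu'+dy)+n^{-1/10}\lesssim\zeta/R.\tag{SI11}$$

By (SI3), it remains to bound $\int\theta\varepsilon\,d\rho$, $\int\theta\delta\,d\rho$ and $\int e\,d\rho$.

*Step 2: The term $\int\theta\varepsilon\,d\rho$.* By (SI4), $|\theta|\varepsilon\lesssim a_x\sqrt\gamma\,q\sqrt{\varepsilon/w}$. The last factor is at most 1 on $A$ and at most $n^{-1/10}$ elsewhere. By (SI11) and (SI10), this term is $\lesssim a_x\sqrt{k\zeta/n}$ in absolute value.

*Step 3: The term $\int\theta\delta\,d\rho$.* Define the measure

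$$D=f\nu-\big(1+\log(f/\hat f)\big)P_n.$$

At the data it equals $(r-1-\log r)P_n$ with $r=f/\hat f$, and elsewhere it equals $f\nu$. So $D\ge0$, and $D\gtrsim f\nu$ on $\{\hat f<f/2\}$.

Since $\delta\rho=P_n-f\nu-\delta\,dy$, every bounded $\vartheta\ge0$ satisfies

$$n\int\vartheta\delta\,d\rho=\Lambda_\vartheta(\hat f)-n\int\vartheta\,dD\le S_\vartheta.\tag{SI12}$$

For $\vartheta=\omega$, the left side equals $m_\omega(B)$, because $\omega f\in\mathbb L(B)$. This has two consequences. First,

$$\int_{\{\hat f<f/2\}}\omega f\,d\nu\lesssim\frac{S_\omega+N(B)}n\lesssim\frac{kR}n,\tag{SI13}$$

and likewise at the cut-off $B'$. Second, applying (SI12) to $(\omega\pm u_{\hat\jmath})/2$ gives

$$\pm n\int u_{\hat\jmath}\,\delta\,d\rho\le2S_{(\omega\pm u_{\hat\jmath})/2}-m_\omega(B)\lesssim kR.$$

Hence $|\int\theta\delta\,d\rho|\lesssim a_xkR/(n\sqrt\gamma)\lesssim a_x\sqrt{k\zeta/n}$.

*Step 4: The term $\int e\,d\rho$.* Since $e\in\mathbb L(B')$, Lemma 3 at the cut-off $B'$ gives $\int e\,d\rho=\int e\,d(\nu-\nu')$. By (SI4),

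$$\Big|\int e\,d\rho\Big|\lesssim\frac{a_x}R\int\omega\big(\sqrt\varepsilon\,\mathbf 1_A+\sqrt f\big)\,d|\nu-\nu'|.\tag{SI14}$$

Because $\omega/R\lesssim\sqrt q$, the part containing $\sqrt\varepsilon$ is $\lesssim a_x\sqrt\gamma\,\zeta/R$ by (SI11).

For the part containing $\sqrt f$, let $A_0=\{\min(\hat f,\hat f')<f/2\}$, which is a subset of $A$. On $\{f>0\}\setminus A_0$,

$$|\nu-\nu'|=\frac{|\hat f-\hat f'|}{\hat f+\hat f'}\,(\nu+\nu'),\qquad f\,(\nu+\nu')\le4P_n.$$

By Cauchy–Schwarz and $\int\omega\,d(\nu+\nu')\lesssim R$, the integral of $\omega\sqrt f\,d|\nu-\nu'|$ over this set is $\lesssim\sqrt{R\Delta(B)/n}$.

On $\{\hat f<f/2\le\hat f'\}$ we have $\nu'\le\nu$, and the symmetric statement also holds. So (SI13) gives $\int_{A_0}\omega f\,d(\nu+\nu')\lesssim kR/n$. Since $\omega\lesssim R^2q$, (SI11) gives $\int_{A_0}\omega\,d(\nu+\nu')\lesssim R\zeta$. By Cauchy–Schwarz, the integral over $A_0$ is $\lesssim R\sqrt{k\zeta/n}$.

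Thus (SI14) is $\lesssim a_xn^{-1/2}\big(\sqrt{\Delta(B)/R}+\sqrt{k\zeta}\big)$. Together with Steps 2 and 3, this proves the lemma. $\square$

### Proof of Theorem 4

*Removing the random index.* Lemma 6 gives $\bar E\Delta(B)/R\lesssim1/M$ and $\bar E(k-1)\lesssim1/M$. In particular, for $j\ge1$ the event $\hat\jmath=j$ has probability $\lesssim2^{-j}/M$.

For admissible $j$, Lemma 2 gives $P\theta_j^2\le\int(K^+)^2/w\lesssim a_x^2$, and (SI9) gives $\sup\theta_j^2\lesssim na_x^2$. Hence $EY_j^4\lesssim a_x^4$. By Cauchy–Schwarz,

$$\sum_{j\ge1\text{ admissible}}\bar E\big[(Y_j-Y_0)^2\,\mathbf 1_{\{\hat\jmath=j\}}\big]\lesssim a_x^2M^{-1/2}.$$

The exceptional event of Lemma 7 contributes $\lesssim n^{-8}+a_x^2n^{-4}$ to $\bar E(\sqrt n\,\delta(x)-Y_0)^2$, since $|\delta|\lesssim1$. Also $L\le5\log(1/f)$ on $A$. Altogether,

$$\bar E\big(\sqrt n\,\delta(x)-Y_0\big)^2\lesssim a_x^2\big(M^{-1/2}+MI_n(x)\big),\qquad I_n(x)=\int_Aq\log\frac1f\,dy.\tag{SI15}$$

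As $n\to\infty$, the sets $A$ decrease to the zero set of $f$, which is null. By Lemma 1, $I_n(x)\downarrow0$ for every $x$.

*Identifying the limit.* Let $w=f+\gamma_0q$ and $K=K_{f,B}(x,\cdot)$. Since $\omega K\in\mathbb H(w,B+\eta)$, the reproducing property gives $P(\theta_0K/f)=\int\theta_0K=K_{f,B}(x,x)$. Therefore

$$E\big(Y_0-Z_{n,B}(x)\big)^2\le P(\theta_0-K/f)^2\le K_{w,B+\eta}(x,x)-K_{f,B}(x,x).\tag{SI16}$$

The right side is $\lesssim a_x^2$, and it tends to zero for fixed $x$, $B$ and $M$. To see this, note that $\gamma_0\to0$ and $\eta\to0$. The unit-norm functions attaining $K_{w,B+\eta}(x,x)$ in Lemma 2 are bounded in $L^1$, so they form a normal family. By (P1) and Fatou's lemma, each of their limits lies in the unit ball of $\mathbb H(f,B)$. Hence $\limsup_nK_{w,B+\eta}(x,x)\le K_{f,B}(x,x)$.

*Part (i).* By (SI15), (SI16) and dominated convergence in $B$,

$$\limsup_{n\to\infty}\bar E\big(\sqrt n\,\delta(x)-Z_{n,B}(x)\big)^2\lesssim f^*(x)M^{-1/2}.$$

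The left side does not depend on $M$. Letting $M\to\infty$ proves (i).

*Part (ii).* Let $Q_n=\{f^*\ge n^{-2/5}\}$. This set has measure $\lesssim n^{2/5}$, and on it $a_x^2\le2f^*(x)$.

Put $I(x)=\int\Omega(b(y-x))\log^-f(y)\,dy$, so that $I_n\le I$. Since $\Omega(b\,\cdot)^*\lesssim\Omega(b\,\cdot)$, we have $I^*\lesssim I$. Lemma 1 then gives

$$\int f^*I=\int fI^*\lesssim1+\int f\log^-f.$$

The last integral is finite. Where $f\ge(2+|x|)^{-4}$ this follows from the moment condition, and elsewhere from $f\log^-f\lesssim\sqrt f$.

Dominated convergence therefore allows (SI15) and (SI16) to be integrated over $Q_n$. Letting $n\to\infty$ and then $M\to\infty$ gives

$$\bar E\int_{Q_n}\big(\sqrt n\,\delta-Z_{n,B}\big)^2\to0.$$

On the complement, the moment condition gives

$$\int_{Q_n^c}f^*\le2n^{-1/5}+\int_{|x|>n^{1/5}}f^*=o(L^{-4}).$$

Since $EZ_{n,B}(x)^2\lesssim f^*(x)$, the contribution of $Z_{n,B}$ tends to zero. Next, $\int\hat f^*=\int f^*$, so on the event (P5),

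$$\int_{Q_n^c}\hat f^*\le\int_{Q_n^c}f^*+Cn^{2/5}\|\delta\|_\infty=o(L^{-4}).$$

By (SI5), $n\int_{Q_n^c}\delta^2=o(1)$ on that event, uniformly in $B$. Its complement contributes $\mathcal O(n^{-9})$ to the expectation. Hence $\bar E\|\sqrt n\,\delta-Z_{n,B}\|_2^2\to0$.

Finally, $E\|Z_{n,B}\|_2^2=V_B(f)$ by Theorem 2, so (3) follows from Cauchy–Schwarz. $\square$
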